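# On the Sobolev threshold for the regularization of the SPECT problem by fixed point iterations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask in which spaces the rate $\mathcal O(\sqrt\delta)$ of Ramlau's fixed point regularization can be obtained for the application it was tested on: the joint recovery of an activity in $H^{s_1}$ and an attenuation in $H^{s_2}$, $s_1,s_2\ge0$, from SPECT data. With the usual cut-off at negative attenuation, the forward operator has a Lipschitz derivative on bounded sets exactly when $s_1+2s_2\ge1/2$ and $(s_1,s_2)\ne(1/2,0)$. In this range a small source element gives the rate. For $s_1+2s_2<1/2$ no method attains it in the worst case, however small the bound on the source element is. On $L^2\times L^2$ convergence can be arbitrarily slow. If the true activity is bounded, the source element is small and the noise obeys an $L^4$ bound, the fixed point algorithm recovers the rate even on $L^2\times L^2$.

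AMS Classification. 65J15, 65J20, 65J22, 44A12

## 1 Introduction

Let $F:X\to Y$ be a nonlinear operator between real Hilbert spaces. We want to recover a solution $x_*$ of

$$F(x)=y \tag{1.1}$$

when only data $y^\delta$ with

$$\|y^\delta-y\|\le\delta \tag{1.2}$$

are at hand. Standard tools are Tikhonov regularization [3], the Landweber iteration [4] and regularized Gauss–Newton methods [1]. The first of these requires a global minimizer $x_\alpha^\delta$ of

$$\Phi_\alpha(x)=\|y^\delta-F(x)\|^2+\alpha\|x-\bar x\|^2 , \tag{1.3}$$

which can be found by continuation in $\alpha$ under suitable assumptions [7, 10]. Ramlau [11] computes the minimizers for $\alpha_k=q^k\alpha_0$ by iterating

$$S_\alpha(x)=\bar x+\alpha^{-1}F'(x)^*(y^\delta-F(x)) \tag{1.4}$$

for large $\alpha$, and

$$T_\alpha(x)=\bar x+(F'(x)^*F'(x)+\alpha I)^{-1}F'(x)^*\big(y^\delta-F(x)+F'(x)(x-\bar x)\big) \tag{1.5}$$

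for small $\alpha$. Formula (1.5) is [11, (5.6)], in which the terms containing the previous minimizer cancel. The algorithm stops once the residual is at most $5\delta$. Theorem 15 of [11] gives the error $\mathcal O(\sqrt\delta)$ under three hypotheses:

I) $F$ is of class $C^2$;

II) $F'$ is Lipschitz continuous;

III) $x_*-\bar x=F'(x_*)^*\omega$ with $\|\omega\|\le\varrho$, where $\varrho$ is small.

The application in [11] is single photon emission computed tomography (SPECT). There $x=(f,\mu)$ consists of an activity and an attenuation, $F$ is the attenuated Radon transform, and the problem is posed in $L^2\times L^2$.

For differentiability the literature relies on Dicken [2], see for example [6, 10, 11]. He verified I and II in products of Sobolev spaces with sufficiently large indices. The pair usually quoted is $s_1>4/9$, $s_2=1/3$, cf. [5]. Small indices matter, because both unknowns jump across organ boundaries. Stefanov [12] proves local uniqueness and Hölder stability, but for much smoother pairs and under a non-trapping condition. We know of no earlier necessary condition on the indices, and of no result on whether the rate survives when II fails.

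We take $X=H^{s_1}\times H^{s_2}$ with $s_1,s_2\ge0$, and $F$ as in (2.1) below. The decisive condition is

$$s_1+2s_2\ge\tfrac12,\qquad (s_1,s_2)\ne(\tfrac12,0). \tag{1.6}$$

Our results are as follows.

i) II holds on bounded sets if and only if (1.6) holds. In that case continuation with $T_\alpha$ attains $\mathcal O(\sqrt\delta)$ for small $\varrho$.

ii) If $s_1+2s_2<1/2$, then for every $\varrho>0$ the worst case error of every method under III is at least of order $(\delta/\sqrt{\log(1/\delta)})^\kappa$, where

$$\kappa=\frac{2(s_1+s_2)}{1+2s_1}<\frac12 . \tag{1.7}$$

There is also a single problem for which the conclusion of [11, Theorem 15] fails.

iii) On $L^2\times L^2$, condition III implies no rate at all, for any method.

iv) If the true activity is bounded and $\varrho$ is small, the rate holds for all $s_1,s_2\ge0$. Under an $L^4$ bound on the noise, $T_\alpha$ then computes the minimizers. On $L^2\times L^2$, the exponent $4$ is the smallest Lebesgue exponent of the data that guarantees that $S_\alpha$ contracts for large $\alpha$.

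The negative statements do not contradict [11], since II fails in these cases. They show that no better proof or algorithm can make up for this failure. We do not determine the rate at the single point $(1/2,0)$, and we do not claim that $\kappa$ is the exact exponent when $(s_1,s_2)\neq(0,0)$.

Section 2 collects estimates for the forward operator, and Section 3 derives (1.6). Sections 4 and 5 contain the lower bounds. Section 6 treats the two fixed point iterations.

## 2 Some results on the attenuated Radon transform

Let $\Omega\subset\mathbb R^2$ be the unit disc. Functions on $\Omega$ are extended by zero. Oriented lines are written as $\ell(t)=\sigma\theta^\perp+t\theta$, with $(\sigma,\theta)\in Z=(-1,1)\times S^1$. We denote the norm of $L^p(Z)$ by $\|\cdot\|_p$ and put $Y=L^2(Z)$. Set

$$Pu(\ell)=\int_{\mathbb R}u(\ell(t))\,dt,\qquad Du(\ell,t)=\int_t^\infty u(\ell(\tau))\,d\tau,\qquad [u]=P|u| .$$

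Thus $|Du|\le[u]$. Following [2], we cut off the exponential at negative arguments. Fix $E\in C^3(\mathbb R)$, bounded together with its first three derivatives, with $E(t)=\exp(-t)$ for $t\ge0$, and let

$$F(f,\mu)(\ell)=\int_{\mathbb R}f(\ell(t))\,E(D\mu(\ell,t))\,dt . \tag{2.1}$$

For $\mu\ge0$ this is the attenuated Radon transform. The exact solutions in all our examples are nonnegative.

We use $X=H^{s_1}(\Omega)\times H^{s_2}(\Omega)$. The norm of $u\in H^s(\Omega)$ is the infimum of $\|(1-\Delta)^{s/2}U\|_{L^2(\mathbb R^2)}$ over all extensions $U$ of $u$. Unless stated otherwise, the constants $c,C>0$ depend only on $E$ and on the Sobolev and Lebesgue exponents.

The first estimate combines the classical smoothing property of $P$ [8, Section II.5] with Sobolev's inequality. For $s=0$ it also follows from [9]. We include a proof.

**Proposition 1** *Let $s\ge0$ and $1\le p\le\infty$ satisfy $2/p\ge1/2-s$ and $(s,p)\ne(1/2,\infty)$. Then $\|[u]\|_p\le C\|u\|_{H^s}$. In particular, $\|[u]\|_4\le C\|u\|_{L^2}$.*

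Proof:
For $s>1/2$ this follows from the trace theorem. Since $Z$ has finite measure, the other cases reduce to $0\le s<1/2$ and $p=4/(1-2s)$.

Let $v$ be smooth and supported in $|z|\le2$, and let $\tilde v$ be its Fourier transform in the second variable. The substitution $\zeta=t\eta$ gives

$$Qv(a,b):=\int v(t,a+bt)\,dt=\frac1{2\pi}\iint|\eta|^{-1}\tilde v(\zeta/\eta,\eta)\exp(ia\eta+ib\zeta)\,d\zeta\,d\eta ,$$

where the last integral converges absolutely. Hence

$$\|Qv\|^2_{\dot H^{s+1/2}(\mathbb R^2)}=c\iint(1+t^2)^{s+1/2}|\eta|^{2s}|\tilde v(t,\eta)|^2\,dt\,d\eta\le C\|v\|_{H^s}^2 .$$

Sobolev's inequality yields $\|Qv\|_{L^p(\mathbb R^2)}\le C\|v\|_{H^s}$. On lines of slope $|b|\le1$ we have $Pv=\sqrt{1+b^2}\,Qv$, and $da\,db$ is comparable to $d\sigma\,d\theta$. Exchanging the axes covers the remaining lines. By mollification, $\|Pv\|_p\le C\|v\|_{H^s}$ holds for all $v\in H^s(\mathbb R^2)$ supported in $|z|\le3/2$.

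Finally take $v=|U|$, where $U$ is an extension of $u$ with this support and with $\|U\|_{H^s}\le C\|u\|_{H^s}$. The Gagliardo form of the norm shows that $\||U|\|_{H^s}\le C\|U\|_{H^s}$.

□

**Proposition 2** *For all $s_1,s_2\ge0$, the operator $F:X\to Y$ is of class $C^1$ and weakly sequentially continuous. For $x=(f,\mu)$ and $e=(h,\nu)$,*

$$F'(x)e=\int\big(hE(D\mu)+fE'(D\mu)D\nu\big)\,dt,\qquad \|F'(x)\|\le C(1+\|[f]\|_4). \tag{2.2}$$

*If $\tilde x=(\tilde f,\tilde\mu)$ and $m=\min\{1,[\mu-\tilde\mu]\}$, then almost everywhere on $Z$*

$$|F(x)-F(\tilde x)|\le C\big([f-\tilde f]+[\tilde f]m\big), \tag{2.3}$$

$$|(F'(x)-F'(\tilde x))e|\le C\big([h]m+[f-\tilde f][\nu]+[\tilde f][\nu]m\big). \tag{2.4}$$

Proof:
Define $F'(x)$ by the formula in (2.2). We have $|F(x)|\le C[f]$ and $|F'(x)e|\le C([h]+[f][\nu])$, so the norm bound follows from Proposition 1. Estimates (2.3) and (2.4) follow from

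$$|E^{(j)}(D\mu)-E^{(j)}(D\tilde\mu)|\le Cm,\qquad j=0,1,2 .$$

By (2.4),

$$\|F'(x)-F'(\tilde x)\|\le C\big(\|x-\tilde x\|+\|[\tilde f]m\|_4\big).$$

As $x\to\tilde x$, the function $m\le1$ tends to zero in measure. The right hand side therefore tends to zero by dominated convergence. On almost every line we have $F(x+e)-F(x)=\int_0^1F'(x+\tau e)e\,d\tau$. Minkowski's inequality now shows that $F'$ is the Fréchet derivative.

As a function of $(z,\theta)\in\Omega\times S^1$, $D\mu$ equals $\int_0^2\mu(z+\tau\theta)\,d\tau$. For fixed $\theta$ this is a Fourier multiplier bounded by $2\min\{1,|\xi\cdot\theta|^{-1}\}$. Squaring and integrating over $\theta$ gives

$$\|D\mu\|_{L^2(\Omega\times S^1)}\le C\|\mu\|_{H^{-1/2}(\mathbb R^2)} .$$

If $(f_n,\mu_n)\rightharpoonup(f,\mu)$, Rellich's theorem thus gives $E(D\mu_n)\to E(D\mu)$ in $L^2(\Omega\times S^1)$. Hence $\langle g,F(f_n,\mu_n)\rangle\to\langle g,F(f,\mu)\rangle$ for all bounded $g$. This suffices, since $F(f_n,\mu_n)$ is bounded in $Y$.

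□

In particular, $\Phi_\alpha$ always has a global minimizer, and III, $S_\alpha$ and $T_\alpha$ are meaningful for all $s_1,s_2\ge0$.

## 3 Line sources and the Lipschitz condition: A first obstruction

Our examples are built from thin tubes, the familiar Knapp-type test functions for Radon transforms. Fix $\psi\in C_c^\infty(-\frac12,\frac12)$ with $0\le\psi\le1$ and $\psi=1$ on $[-\frac14,\frac14]$. For $0<\varepsilon\le1/4$ put

$$\chi_\varepsilon(z)=\psi(z_1)\psi(z_2/\varepsilon),\qquad \Sigma_\varepsilon=\{z\in\Omega:|z_2|<\varepsilon/2\}.$$

Let $\Lambda_\varepsilon\subset Z$ consist of the lines $z_2=a+bz_1$ with $|a|,|b|\le\varepsilon/8$, oriented to the right. Set $\omega_\varepsilon=|\Lambda_\varepsilon|^{-1/2}1_{\Lambda_\varepsilon}$. Then

$$c\varepsilon^2\le|\Lambda_\varepsilon|\le C\varepsilon^2,\qquad\|\chi_\varepsilon\|_{H^s}\le C\varepsilon^{1/2-s}. \tag{3.1}$$

Inside $\Omega$, the lines of $\Lambda_\varepsilon$ stay in $|z_2|\le\varepsilon/4$. Thus $P\chi_\varepsilon\ge1/2$ on $\Lambda_\varepsilon$, and

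$$\int\chi_\varepsilon(D\chi_\varepsilon)^j\,dt=\frac{(P\chi_\varepsilon)^{j+1}}{j+1}\ge\frac1{24}\quad\text{on }\Lambda_\varepsilon,\qquad j=1,2. \tag{3.2}$$

For a fixed direction $\theta$, the function $P1_{\Sigma_\varepsilon}$ is at most $C\varepsilon/(|\theta_2|+\varepsilon)$. It vanishes outside an interval of length $2(|\theta_2|+\varepsilon)$. Integration over $\theta$ gives

$$\|P1_{\Sigma_\varepsilon}\|_2\le C\varepsilon\sqrt{\log(1/\varepsilon)},\qquad \|P1_{\Sigma_\varepsilon}\|_r\le C\varepsilon^{2/r}\quad(2<r<\infty). \tag{3.3}$$

**Theorem 3** *If (1.6) holds, then*

$$\|F'(x)-F'(\tilde x)\|\le C(1+\|\tilde x\|)\|x-\tilde x\|\qquad\text{for all }x,\tilde x\in X . \tag{3.4}$$

*If in addition $s_2>0$, then $F$ is of class $C^2$. If (1.6) fails, then $F'$ is not Lipschitz continuous on any ball centered at a pair of bounded nonnegative functions.*

Proof:
Assume (1.6). We choose exponents $p_1,p_2$, allowed in Proposition 1 for $s_1,s_2$ respectively, with

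$$1/p_1+2/p_2=1/2 .$$

If $s_2=0$, then $s_1>1/2$ and we take $(p_1,p_2)=(\infty,4)$. If $s_2>0$, put $s_2'=\min\{s_2,1/4\}$ and $s_1'=1/2-2s_2'\le s_1$, and take $p_i=4/(1-2s_i')<\infty$. Estimate the first two terms of (2.4) as products of two $L^4$ functions, and the third with the exponents $p_1,p_2,p_2$. This proves (3.4).

For $s_2>0$ consider the bilinear map

$$F''(x)(e,e')=\int\big(E'(D\mu)(hD\nu'+h'D\nu)+fE''(D\mu)D\nu\,D\nu'\big)\,dt .$$

It is bounded by the same inequalities. Moreover, $|(F''(x)-F''(\tilde x))(e,e')|$ is at most

$$Cm\big([h][\nu']+[h'][\nu]\big)+C\big([f-\tilde f]+[\tilde f]m\big)[\nu][\nu'] .$$

Hence $\|F''(x)-F''(\tilde x)\|\le C(\|x-\tilde x\|+\|[\tilde f]m\|_{p_1})$. Since $p_1<\infty$, the argument of Proposition 2 shows that $F$ is of class $C^2$.

Conversely, let $F'$ have Lipschitz constant $L$ on the ball of radius $R$ around a bounded pair $(f_0,\mu_0)\ge0$. Constants may now depend on $\mu_0$. Take $f\ge M\chi_\varepsilon$ with $M>0$ and $\|f\|_{H^{s_1}}\le R/2$. Put $x=(f_0+f,\mu_0)$ and $e=(0,\chi_\varepsilon)$. By (3.2),

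$$\lim_{\tau\downarrow0}\frac{(F'(x+\tau e)-F'(x))e}{\tau}=\int(f_0+f)\exp(-D\mu_0)(D\chi_\varepsilon)^2\,dt\ge cM\quad\text{on }\Lambda_\varepsilon . \tag{3.5}$$

The quotients are nonnegative. Fatou's lemma and (3.1) give $cM\varepsilon\le L\|e\|^2\le CL\varepsilon^{1-2s_2}$, that is,

$$M\varepsilon^{2s_2}\le CL . \tag{3.6}$$

We may take $f=M\chi_\varepsilon$ with $M=cR\varepsilon^{s_1-1/2}$. Letting $\varepsilon\to0$ forces $s_1+2s_2\ge1/2$.

At $(s_1,s_2)=(1/2,0)$, let $f$ be a small multiple of $\psi(z_1)v(z_2)$, where $0\le v\in H^{1/2}(\mathbb R)$ tends to infinity at $0$. Such a $v$ is the trace of a truncation of $\log\log(1/|z|)$, which lies in $H^1(\mathbb R^2)$. Then we can let $M\to\infty$ as $\varepsilon\to0$, contrary to (3.6).

□

Thus I and II hold on bounded sets of $L^2\times H^{1/4}$ and of $H^{1/6}\times H^{1/6}$, and no index in these pairs can be lowered. By (3.6), II never holds on the whole space. For this reason we give a separate convergence proof in Section 6.

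## 4 A lower bound for small Sobolev indices

The failure of II does not by itself exclude a convergence rate. We now construct two solutions that satisfy III for the same $\bar x$ and have almost the same data. One is a bare line source. The other is nearly the same source inside an absorbing sleeve.

The linearization predicts that the sleeve has a large effect, so a small $\omega$ suffices to produce it. Its true effect is small, because it cannot absorb more than the source emits.

**Proposition 4** *Let $M\ge1$, $0<\varrho\le1$ and $0<\varepsilon\le1/4$. There are functions $u,w\ge0$ such that $x=(M\chi_\varepsilon+u,0)$ and $\bar x=(M\chi_\varepsilon,w)$ satisfy*

$$x-\bar x=F'(x)^*(\varrho\,\omega_\varepsilon), \tag{4.1}$$

$$\|u\|_{H^{s_1}}\le C\varrho,\qquad\|w\|_{H^{s_2}}\ge c\varrho M\varepsilon^{s_2+1/2}, \tag{4.2}$$

$$\|F(x)-F(\bar x)\|\le CM\varepsilon\sqrt{\log(1/\varepsilon)}. \tag{4.3}$$

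*If $s_1=s_2=0$, all components of $x$ and $\bar x$ are bounded by $CM1_{\Sigma_\varepsilon}$.*

Proof:
Let $G_s$ be the convolution kernel of $(1-\Delta)^{-s}$. It is a probability measure: a Bessel kernel for $s>0$ and the Dirac measure for $s=0$. For $g\in L^2(\Omega)$, the function $G_s*g$ represents $V\mapsto\int gV$ in $H^s(\mathbb R^2)$. It is orthogonal to all functions that vanish on $\Omega$, so its restriction represents the same functional in $H^s(\Omega)$.

For $z\in\Omega$ define

$$g_1(z)=\varrho\int_{S^1}\omega_\varepsilon(z\cdot\theta^\perp,\theta)\,d\theta,\qquad u=(G_{s_1}*g_1)|_\Omega,\qquad f=M\chi_\varepsilon+u,$$

$$g_2(z)=\varrho\int_{S^1}\omega_\varepsilon(z\cdot\theta^\perp,\theta)\int_{-\infty}^0f(z+t\theta)\,dt\,d\theta,\qquad w=(G_{s_2}*g_2)|_\Omega .$$

We have $\omega_\varepsilon\le C/\varepsilon$, and the directions in $\Lambda_\varepsilon$ fill an arc of length at most $C\varepsilon$. Therefore

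$$0\le g_1\le C\varrho1_{\Sigma_\varepsilon},\qquad 0\le f\le CM,\qquad0\le g_2\le CMg_1 .$$

This proves the bound for $u$ and the last assertion.

By (2.2) and Fubini's theorem,

$$\langle\varrho\omega_\varepsilon,F'(x)(h,\nu)\rangle=\Big\langle\varrho\omega_\varepsilon,\,Ph-\int fD\nu\,dt\Big\rangle=\int_\Omega(g_1h-g_2\nu)\,dz .$$

Thus $F'(x)^*(\varrho\omega_\varepsilon)=(u,-w)$, which is (4.1). Testing with $(0,\chi_\varepsilon)$ and using (3.2) gives

$$\|w\|_{H^{s_2}}\|\chi_\varepsilon\|_{H^{s_2}}\ge\varrho M|\Lambda_\varepsilon|^{1/2}/24 .$$

Together with (3.1), this completes (4.2).

Since $u,w\ge0$, we have $0\le F(\bar x)\le F(x)=MP\chi_\varepsilon+Pu$. The norm of $Pg$ in $L^2(\mathbb R\times S^1)$ is invariant under translations of $g$. Minkowski's inequality therefore gives $\|Pu\|_2\le\|Pg_1\|_2$, and (4.3) follows from (3.3).

□

We call $(\bar x,x_*)$ *admissible* if $\|\bar x\|\le1$, $\|x_*\|\le1$ and III holds with the given $\varrho$. A *method* is an arbitrary map $\mathcal R:(\delta,\bar x,y^\delta)\mapsto x\in X$. Let

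$$\operatorname{err}(\delta,\varrho)=\inf_{\mathcal R}\ \sup\|\mathcal R(\delta,\bar x,y^\delta)-x_*\| ,$$

where the supremum runs over all admissible pairs and all data with $\|y^\delta-F(x_*)\|\le\delta$. This quantity is nondecreasing in $\varrho$.

**Theorem 5** *Let $s_1+2s_2<1/2$, and let $\kappa$ be given by (1.7). There are $c,\varrho_0,\delta_0>0$ such that*

$$\operatorname{err}(\delta,\varrho)\ge c\varrho\left(\frac{\delta}{\sqrt{\log(1/\delta)}}\right)^{\kappa}\qquad\text{for }0<\varrho\le\varrho_0,\ 0<\delta\le\delta_0 . \tag{4.4}$$

*This remains true if only nonnegative $\bar x$ and $x_*$ are admitted. In particular, $\operatorname{err}(\delta,\varrho)\ge c\varrho$ on $L^2\times L^2$.*

Proof:
By (3.1) we can fix $c_0>0$ such that

$$\|c_0\varepsilon^{s_i-1/2}\chi_\varepsilon\|_{H^{s_i}}\le1/2\qquad\text{for }i=1,2\text{ and all }\varepsilon. \tag{4.5}$$

Apply Proposition 4 with $M=c_0\varepsilon^{s_1-1/2}$, which is at least $1$ for small $\varepsilon$. By (4.1), (4.2) and (2.2), both $\|x\|$ and $\|\bar x\|$ are at most $1/2+C\varrho$. Hence $(\bar x,x)$ is admissible for small $\varrho$. So is $(\bar x,\bar x)$, with $\omega=0$. Furthermore,

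$$\|x-\bar x\|\ge c\varrho\,\varepsilon^{s_1+s_2},\qquad\|F(x)-F(\bar x)\|\le C_1\varepsilon^{s_1+1/2}\sqrt{\log(1/\varepsilon)} .$$

Define $\varepsilon$ by $2C_1\varepsilon^{s_1+1/2}=\delta/\sqrt{\log(1/\delta)}$. For small $\delta$ we have $\log(1/\varepsilon)\le4\log(1/\delta)$. The data $y^\delta=F(\bar x)$ are then allowed for both solutions. Any method misses one of the two by at least $\|x-\bar x\|/2$.

□

## 5 Slow convergence for a fixed problem

In Theorem 5 the problem changes with $\delta$. Superposing line sources removes this dependence. We begin with the approximations that the algorithm of [11] is designed to compute.

**Theorem 6** *Let $s_1+2s_2<1/2$ and $\varrho>0$. There are an admissible pair $(\bar x,x_*)$ with $x_*\ge0$, noise levels $\delta_n\to0$, and data $y^{\delta_n}$ satisfying (1.2), with the following property. For every $\beta>\kappa$ and all large $n$, every global minimizer $x$ of $\Phi_\alpha$, for any $\alpha>0$, with $\|y^{\delta_n}-F(x)\|\le5\delta_n$ satisfies*

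$$\|x-x_*\|\ge\delta_n^{\beta} .$$

Proof:
We may assume that $\varrho$ is small. For $n\ge1$ let $\varepsilon_n=\exp(-(n+1)!)$. With $c_0$ from (4.5) put

$$f_n=2^{-n}c_0\varepsilon_n^{s_1-1/2}\chi_{\varepsilon_n},\qquad f_*=\sum_nf_n,\qquad\omega=\varrho\sum_n2^{-n}\omega_{\varepsilon_n} .$$

Then $x_*=(f_*,0)$ and $\bar x=x_*-F'(x_*)^*\omega$ form an admissible pair.

We write $a_n\preceq b_n$ if, for every $\eta>0$, $a_n\le\varepsilon_n^{-\eta}b_n$ for all large $n$. The sequences $4^n$, $\log(1/\varepsilon_n)$ and $1/\varepsilon_{n-1}$ are all $\preceq1$. Every estimate below is uniform in $\alpha$ and $x$.

Put $d_n=\varepsilon_n^{s_1+s_2}$ and $r=4/(1+2s_2)>2$. Split $f_*=f^-+f^+$, where $f^-=\sum_{j<n}f_j$. By (3.3),

$$\|[f^-]\|_\infty\preceq1,\qquad\|[f^+]\|_2\preceq\varepsilon_n^{s_1+1/2},\qquad\|[f^+]\|_r\le Cd_n . \tag{5.1}$$

Let $\nu_n=c_0\varepsilon_n^{s_2-1/2}\chi_{\varepsilon_n}$. All summands of $f_*$ and $\omega$ are nonnegative. Keeping only the $n$-th ones and using (3.2), we find

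$$-\langle\omega,F'(x_*)(0,\nu_n)\rangle\ge c\,4^{-n}\varrho\,d_n=:t_n .$$

Since $\|\nu_n\|_{H^{s_2}}\le1$, the point $x_n=(f_*,t_n\nu_n)$ satisfies

$$\|x_n-\bar x\|^2\le\|x_*-\bar x\|^2-t_n^2 . \tag{5.2}$$

Take $y^{\delta_n}=F(x_n)$ and $\delta_n=\|F(x_n)-F(x_*)\|>0$. As $t_n\nu_n\le C\varepsilon_n^{s_1-1/2}\chi_{\varepsilon_n}$, estimates (2.3), (3.3) and (5.1) give

$$\delta_n\le C\big\|[f^-][t_n\nu_n]+[f^+]\big\|_2\preceq\varepsilon_n^{s_1+1/2}. \tag{5.3}$$

Now let $x=x_*+e$, $e=(h,\nu)$, be as in the statement. From $\Phi_\alpha(x)\le\Phi_\alpha(x_n)$ we get $\|x-\bar x\|\le\|x_n-\bar x\|$. By (5.2) and III,

$$t_n^2\le\|x_*-\bar x\|^2-\|x-\bar x\|^2\le2\varrho\|F'(x_*)e\| .$$

Integrating (2.4) along the segment from $x_*$ to $x$ gives

$$|F(x)-F(x_*)-F'(x_*)e|\le C\big([h][\nu]+[f^-][\nu]^2+[f^+][\nu]\big).$$

We have $\|F(x)-F(x_*)\|\le6\delta_n$. For the last term above, use Proposition 1 with $p=4/(1-2s_2)$ and note that $1/p+1/r=1/2$. Altogether,

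$$d_n^2\preceq\varepsilon_n^{s_1+1/2}+\|e\|^2+d_n\|e\| .$$

The first term on the right equals $d_n^2\,\varepsilon_n^{1/2-s_1-2s_2}$. The exponent is positive, so this term can be absorbed on the left. It follows that $d_n\preceq\|e\|$, and (5.3) yields $\delta_n^\kappa\preceq\|e\|$. Since $\delta_n\le\varepsilon_n^{1/4}$ for large $n$, this proves the claim.

□

On $L^2\times L^2$, line sources in parallel strips do not interact in condition III. This allows a statement about all methods.

**Theorem 7** *Let $X=L^2\times L^2$ and $\varrho>0$, and let $\varphi$ be a positive function with $\varphi(\delta)\to0$ as $\delta\to0$. There are $\bar x\ge0$ and $\delta_n\to0$ with the following property. For every method $\mathcal R$ there are $x_*\ge0$, with $(\bar x,x_*)$ admissible, and data $y^{\delta_n}$ satisfying (1.2), such that*

$$\|\mathcal R(\delta_n,\bar x,y^{\delta_n})-x_*\|\ge n\,\varphi(\delta_n)\qquad\text{for all }n .$$

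*For $\varphi(\delta)=\sqrt\delta$, the components of $\bar x$ and $x_*$ can be chosen in $\bigcap_{p<\infty}L^p(\Omega)$.*

Proof:
We may assume $\varrho\le1$. Estimates (3.1)–(3.3) and Proposition 4 hold with uniform constants when the axis of the tube is moved to a height $z_2\in[0,1/2]$.

We apply Proposition 4 at the height $2^{-n}$, with width $\varepsilon_n\le2^{-n-2}$, amplitude $M_n$ and source bound $2^{-n}\varrho$. This gives pairs $x^{(n)},\bar x^{(n)}$, supported in disjoint strips $\Sigma^{(n)}$, and elements $\omega^{(n)}$ of norm $2^{-n}\varrho$, with

$$x^{(n)}-\bar x^{(n)}=F'(x^{(n)})^*\omega^{(n)},\qquad\|x^{(n)}-\bar x^{(n)}\|\ge2d_n,\qquad d_n:=c\,2^{-n}\varrho M_n\sqrt{\varepsilon_n} .$$

Put $b_n=M_n\varepsilon_n\sqrt{\log(1/\varepsilon_n)}$ and $M_0=b_0=1$. The parameters will be chosen so that

$$M_{n-1}\le M_n\le c_12^{-n}\varepsilon_n^{-1/2},\qquad b_n\le b_{n-1}/2 , \tag{5.4}$$

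where $c_1$ is a small constant. For $J\subset\mathbb N$ define

$$x^J=\sum_{n\in J}x^{(n)}+\sum_{n\notin J}\bar x^{(n)},\qquad\bar x=x^\emptyset .$$

By (5.4), $\|x^J\|\le1$. The lines on which $\omega^{(n)}\neq0$ meet $\Omega$ only inside $\Sigma^{(n)}$. Hence $F'(x^J)^*\omega^{(n)}=F'(x^{(n)})^*\omega^{(n)}$ for $n\in J$. Every pair $(\bar x,x^J)$ is therefore admissible, with $\omega=\sum_{n\in J}\omega^{(n)}$.

Suppose that $J$ and $J'$ have the same elements below $n$, and let $g=\sum_{j\ge n}M_jP1_{\Sigma^{(j)}}$. For $x=x^J$ and $\tilde x=x^{J'}$ we have

$$[f-\tilde f]+[\mu-\tilde\mu]\le Cg,\qquad[\tilde f]\le C(M_{n-1}+g).$$

Thus (2.3), (3.3) and (5.4) give

$$\|F(x^J)-F(x^{J'})\|\le CM_{n-1}\|g\|_2\le C_2M_{n-1}b_n=:\delta_n . \tag{5.5}$$

We now choose the parameters successively. Take $M_n=c_12^{-n}\varepsilon_n^{-1/2}$. Then $d_n$ does not depend on $\varepsilon_n$, while $\delta_n\to0$ as $\varepsilon_n\to0$. A sufficiently small $\varepsilon_n$ therefore gives (5.4), $\delta_n\le1/n$ and $d_n\ge n\varphi(\delta_n)$.

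For $\varphi(\delta)=\sqrt\delta$ take $M_n=\log(1/\varepsilon_n)$ instead. Then

$$d_n^2/\delta_n=c\,4^{-n}\varrho^2\sqrt{\log(1/\varepsilon_n)}/M_{n-1},$$

so the same requirements can be met. In this case $\sum_nM_n^p\varepsilon_n<\infty$ for every $p<\infty$, which gives the stated integrability.

Given $\mathcal R$, we construct $J$ by induction. Suppose that $J_n=J\cap\{1,\dots,n-1\}$ is known, and set $y^{\delta_n}=F(x^{J_n})$. The restriction of $\mathcal R(\delta_n,\bar x,y^{\delta_n})$ to $\Sigma^{(n)}$ has distance at least $d_n$ from $x^{(n)}$ or from $\bar x^{(n)}$. Put $n$ into $J$ exactly if the first alternative holds. Then $x_*=x^J$ has the required property, and (1.2) holds by (5.5).

□

## 6 Fixed point iterations for the regularization of the SPECT problem

It remains to show that the rate is attained under (1.6). The same proof covers bounded activities in every space $X$. By Theorem 7, boundedness cannot be replaced by membership in all $L^p$ with $p<\infty$.

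The Hilbert space part of the proof follows the classical arguments of [3] and [1]. The new ingredients are the estimates (6.2)–(6.4), which take the place of I and II.

**Theorem 8** *Let $x_*=(f_*,\mu_*)$ satisfy III, let $\delta>0$, and assume one of the following:*

*(A) condition (1.6) holds and $\|x_*\|\le K$;*

*(B) $s_1,s_2\ge0$ are arbitrary and $\|[f_*]\|_\infty\le K$.*

*There is a constant $L$, depending only on $K,s_1,s_2,E$, such that the following holds if $L\varrho\le1/48$.*

*a) For $\alpha\ge\delta/\varrho$, every global minimizer satisfies $\|x^\delta_\alpha-x_*\|\le3\varrho\sqrt\alpha$. If its residual is at most $5\delta$, then $\|x_\alpha^\delta-x_*\|\le6\sqrt{\varrho\delta}$.*

*For b) and c), assume in case (B) also that*

$$\|y^\delta-y\|_4^2\le\delta/\varrho . \tag{6.1}$$

*b) For $\delta/\varrho\le\alpha\le L^2$ the global minimizer is unique, and*

$$\|T_\alpha(x)-x_\alpha^\delta\|\le\tfrac12\|x-x_\alpha^\delta\|\qquad\text{whenever }\|x-x_\alpha^\delta\|\le\sqrt\alpha/(4L).$$

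*c) Let $\delta\le\varrho L^2$, $1/2\le q<1$ and $\alpha_k=q^kL^2$. Iterate $T_{\alpha_0}$ from $\bar x$, and $T_{\alpha_k}$ from the limit of the preceding iteration. Stop at the first limit whose residual is at most $5\delta$. Then each of these iterations converges to $x_{\alpha_k}^\delta$, the procedure stops at a finite $k$, and its error is at most $6\sqrt{\varrho\delta}$.*

Proof:
We choose $L$ such that, for all $x\in X$ and all $\tilde x$ with $\|\tilde x-x_*\|\le1$,

$$\|F'(x_*)\|\le L,\qquad\|F'(x)-F'(x_*)\|\le L\|x-x_*\|, \tag{6.2}$$

$$\|(F'(x)-F'(\tilde x))^*g\|\le L\|x-\tilde x\|\cdot\begin{cases}\|g\|_2&\text{in case (A)},\\ \|g\|_2+\|\tilde x-x_*\|\,\|g\|_4&\text{in case (B)},\end{cases} \tag{6.3}$$

$$\|F(x)-y\|_4\le L\|x-x_*\|\qquad\text{in case (B)}. \tag{6.4}$$

In case (A) this is possible by (2.2) and (3.4). In case (B), (6.2) and (6.4) follow from (2.2)–(2.4) with $\tilde x=x_*$. For (6.3), insert $[\tilde f]\le K+[\tilde f-f_*]$ into (2.4). The only additional term is

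$$\int_Z|g|\,[\tilde f-f_*]\,[\nu]\,[\mu-\tilde\mu],$$

and we estimate each of its four factors in $L^4$.

a) Write $e=x_\alpha^\delta-x_*$ and $a=\|y^\delta-F(x_\alpha^\delta)\|$. By (6.2), $\|F'(x_*)e\|\le a+\delta+L\|e\|^2/2$. The inequality $\Phi_\alpha(x_\alpha^\delta)\le\Phi_\alpha(x_*)$ and III give $a^2+\alpha\|e\|^2\le\delta^2+2\alpha\varrho\|F'(x_*)e\|$. Hence

$$(a-\alpha\varrho)^2+\alpha(1-L\varrho)\|e\|^2\le(\delta+\alpha\varrho)^2 .$$

For $\alpha\ge\delta/\varrho$ this yields

$$a\le\delta+2\alpha\varrho,\qquad\|e\|\le3\varrho\sqrt\alpha . \tag{6.5}$$

Put $g=(y^\delta-F(x_\alpha^\delta))/\alpha$. Then $\|g\|\le3\varrho$, and the optimality condition reads $x_\alpha^\delta-\bar x=F'(x_\alpha^\delta)^*g$. If $a\le5\delta$, we obtain

$$\|e\|^2=\langle g-\omega,F'(x_*)e\rangle+\langle g,(F'(x_\alpha^\delta)-F'(x_*))e\rangle\le24\varrho\delta+5L\varrho\|e\|^2 .$$

This proves a).

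b) By (6.5), $\|e\|\le3L\varrho\le1$. In case (B), (6.1) and (6.4) give

$$\|g\|_4\le\frac{\sqrt{\delta/\varrho}+3L\varrho\sqrt\alpha}{\alpha}\le\frac2{\sqrt\alpha} .$$

Write $A=F'(x)$. In both cases (6.3) now shows that

$$\|(A-F'(x_\alpha^\delta))^*g\|\le9L\varrho\|x-x_\alpha^\delta\| .$$

By (6.2), the remainder $v=F(x_\alpha^\delta)-F(x)-A(x_\alpha^\delta-x)$ satisfies

$$\|v\|\le2L\big(3\varrho\sqrt\alpha+\|x-x_\alpha^\delta\|\big)\|x-x_\alpha^\delta\| .$$

From (1.5) and the optimality condition we get

$$T_\alpha(x)-x_\alpha^\delta=(A^*A+\alpha I)^{-1}\big(A^*v+\alpha(A-F'(x_\alpha^\delta))^*g\big).$$

Since $\|(A^*A+\alpha I)^{-1}A^*\|\le1/(2\sqrt\alpha)$ and $\|(A^*A+\alpha I)^{-1}\|\le1/\alpha$, it follows that

$$\|T_\alpha(x)-x_\alpha^\delta\|\le\Big(12L\varrho+\frac{L\|x-x_\alpha^\delta\|}{\sqrt\alpha}\Big)\|x-x_\alpha^\delta\| .$$

On the stated ball the factor is at most $1/2$. Any other global minimizer is a fixed point of $T_\alpha$ and lies in this ball by (6.5). It therefore equals $x_\alpha^\delta$.

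c) We have $\alpha_0\ge\delta/\varrho$ and $\|\bar x-x_{\alpha_0}^\delta\|\le4L\varrho\le\sqrt{\alpha_0}/(4L)$, so b) applies to the first iteration. If the residual at $\alpha_k$ exceeds $5\delta$, then $\alpha_k>2\delta/\varrho$ by (6.5). This can happen only finitely often, and it implies $\alpha_{k+1}>\delta/\varrho$. Moreover,

$$\|x_{\alpha_k}^\delta-x_{\alpha_{k+1}}^\delta\|\le3(1+\sqrt2)\varrho\sqrt{\alpha_{k+1}}\le\sqrt{\alpha_{k+1}}/(4L).$$

Thus b) applies at every stage, and a) gives the final error.

□

With $\alpha=\delta/\varrho$, part a) gives $\operatorname{err}(\delta,\varrho)\le3\sqrt{\varrho\delta}$ for small $\varrho$ whenever (1.6) holds. Together with Theorem 5, this decides whether the rate $\mathcal O(\sqrt\delta)$ is attainable for every pair of nonnegative indices except $(1/2,0)$.

Condition (6.1) is mild. Since $\|g\|_4^2\le\|g\|_\infty\|g\|_2$, it holds as soon as the noise is bounded pointwise by the large number $1/\varrho$.

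We close with the operator $S_\alpha$. Proposition 4 of [11] gives it a Lipschitz constant $c/\alpha$ under I and II. On $L^2\times L^2$, where II fails, this property depends on the integrability of the data.

**Theorem 9** *Let $X=L^2\times L^2$, and let $\bar x$ be a pair of bounded nonnegative functions.*

*a) Let $y^\delta\in L^4(Z)$, and let $B$ be a closed ball around $\bar x$. Then $S_\alpha$ has a Lipschitz constant $c/\alpha$ on $B$, where $c$ depends on $B$ and $y^\delta$. For large $\alpha$, its iterates converge from every point of $B$ to the unique global minimizer of $\Phi_\alpha$.*

*b) Let $2\le p<4$. For all $y^\delta$ in a dense $G_\delta$ subset of $L^p(Z)$, there are no $\alpha>0$ and no ball around $\bar x$ for which $S_\alpha$ is Lipschitz continuous.*

Proof:
a) By (2.4) and Hölder's inequality,

$$\|(F'(x)-F'(\tilde x))^*g\|\le C(1+\|\tilde x\|)\|g\|_4\|x-\tilde x\| .$$

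Furthermore, $\|F(\tilde x)\|_4\le C\|\tilde x\|$, and $F'$ is bounded on $B$. The Lipschitz bound therefore follows from

$$\alpha\big(S_\alpha(x)-S_\alpha(\tilde x)\big)=(F'(x)-F'(\tilde x))^*(y^\delta-F(\tilde x))-F'(x)^*(F(x)-F(\tilde x)).$$

For large $\alpha$, $S_\alpha$ is a contraction of $B$ into itself. All global minimizers are fixed points. They lie in $B$ for large $\alpha$, because $\alpha\|x_\alpha^\delta-\bar x\|^2\le\|y^\delta-F(\bar x)\|^2$. Banach's fixed point theorem gives the claim.

b) Let $N_R(g)\in[0,\infty]$ be the Lipschitz constant of $x\mapsto F'(x)^*g$ on the ball of radius $R$ around $\bar x$. By a) with zero data, $x\mapsto F'(x)^*F(x)$ is Lipschitz continuous on this ball. Hence $S_\alpha$ is Lipschitz continuous there if and only if $N_R(y^\delta)<\infty$.

Integrate (3.5) over $\Lambda_\varepsilon$, with $f=M\chi_\varepsilon$ and $M=cR\varepsilon^{-1/2}$. This gives

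$$N_R(1_{\Lambda_\varepsilon})\,\|\chi_\varepsilon\|_{L^2}^2\ge cR\varepsilon^{3/2},$$

where $c$ depends on $\bar x$. By (3.1),

$$\frac{N_R(1_{\Lambda_\varepsilon})}{\|1_{\Lambda_\varepsilon}\|_p}\ge cR\,\varepsilon^{1/2-2/p}\to\infty\qquad(\varepsilon\to0).$$

Now $N_R$ is a supremum of continuous linear functionals on $L^p(Z)$. By the Banach–Steinhaus theorem it is infinite on a dense $G_\delta$ set. Intersecting these sets over $R=1,\frac12,\frac13,\dots$ completes the proof.

□
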